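# A Short Proof that a Rescaled Perceptron Solves Strictly Feasible Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunagan and Vempala proved that a perceptron algorithm with rescaling solves a strictly feasible system of $m$ homogeneous inequalities in $\mathbb R^n$, of radius $\rho$, in $O(mn^4\log n\log(1/\rho))$ arithmetic operations with high probability. We show that rescaling slightly after every update gives a deterministic bound of $O((m+n)n^3\log(2/\rho))$, still without inverting a matrix or using a barrier function. The proof consists of one telescoping sum and Hadamard's inequality. Separately, we shorten the proof for their original algorithm.

## 1 Introduction

A linear program in standard form asks for

$$\max c^Tx \quad\text{subject to}\quad Ax\le b,\quad x\ge 0,$$

where $A$ is a real $m\times n$ matrix. The ellipsoid method [13] and interior point methods [12] solve it in polynomial time. The perceptron algorithm is far simpler than either, as it just adds the normal of a violated constraint to the current point. If the feasible region is a cone containing a ball of radius $\rho>0$ about a unit vector, it stops within $1/\rho^2$ updates [14]. This number can be exponential in the size of the input.

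Dunagan and Vempala [7] removed the exponential dependence by changing coordinates from time to time. Their main theorem says that a rescaled perceptron, using no matrix inversions or barrier functions, finds a feasible point in time $O(mn^4\log n\log(1/\rho))$ with high probability. As in their theorem, we treat the strictly feasible case and count operations on real numbers, including square roots. Logarithms inside $O(\cdot)$ are taken to be at least 1.

Deterministic rescalings were given by Betke [1] and by Peña and Soheili [15]. Chubanov [5] gave a related algorithm whose analysis avoids volumes. The simplest earlier proof we know is due to Hoberg and Rothvoss [11] and, independently, to Dadush, Végh and Zambelli [6]. In the version of [11], an unsuccessful perceptron phase yields a short convex combination $\sum\lambda_i a_i$ of the normalized rows. Space is then stretched by $(I+\alpha\sum\lambda_i a_ia_i^T)^{1/2}$. One bounds the determinant of this map through its eigenvalues, bounds its quadratic form on feasible vectors, and compares volumes.

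We keep their idea that the determinant grows faster than the lengths of feasible vectors can allow. Our change is to rescale along the violated row after *every* update, and to rescale the perceptron vector together with the rows. The determinant is then known exactly, and the bound on lengths is a sum of triangle inequalities. No convex combination, matrix square root, eigenvalue estimate or volume is needed. The whole argument is Lemma 3.1 and Theorem 3.2. It gives a deterministic running time of $O((m+n)n^3\log(2/\rho))$ (Theorem 3.3), which is within the bound of [7] for all $m$ and $n$.

Changing the metric by a rank-one term at every step goes back to Shor's space dilation [16]. It also appears in the second-order and higher-order perceptrons [4, 9], in the separation procedures of Guo and Lewis [10], and in online inverse optimization [3]. Our count of $O(n^2\log(1/\rho))$ updates is that of the ellipsoid method. Ene, Nguyen, Nguyen and Vladu [8] recently obtained a comparable count for a perceptron with a randomized rank-two rescaling. They too compare a determinant with the lengths of a few feasible vectors. Our contribution is therefore the short proof rather than the running time.

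The statement in [7] concerns a particular randomized algorithm. So that this literal statement is also covered, Section 4 proves it with the algorithm unchanged. That section follows the plan of [7], with a triangle inequality replacing its case analysis. Section 3 does not depend on it.

## 2 The Algorithm

We are given an $m\times n$ matrix $A$ for which the system

$$Ax>0$$

has a solution, and we must find one. Such a point in particular satisfies $Ax\ge0$, $x\ne0$, which is what [7] requires. Section 5 reduces the standard form to this problem. We write $\|a\|$ for the Euclidean norm and $\bar a=a/\|a\|$.

> **Algorithm.**
>
> **Input:** $A\in\mathbb R^{m\times n}$ such that $Ax>0$ is solvable.
>
> **Output:** A solution of that system.
>
> 1. Set $B=I$.
> 2. Set $x=0$.
> 3. Do the following $16n^2$ times.
>
>    (a) **(Test)** If $Ax>0$, return $Bx$.
>
>    (b) **(Perceptron)** Pick a row $a$ of $A$ with $a\cdot x\le0$. Set $u=\bar a$ and $x\leftarrow x+u$.
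>
>    (c) **(Rescaling)** With $S=I-\dfrac{uu^T}{8n+1}$, set $x\leftarrow Sx$, $A\leftarrow AS$, $B\leftarrow BS$.
>
> 4. Continue from step 2.

An *update* is one execution of (a)–(c), and an *iteration* is one execution of steps 2 and 3.

## 3 Analysis

Write $A_0$ for the input matrix and put $\varepsilon=1/(8n)$. The symmetric matrix $S$ divides $u$ by $1+\varepsilon$ and fixes every vector orthogonal to $u$. Hence $S$ lengthens no vector, and

$$S^{-1}=I+\varepsilon uu^T,\qquad \det S^{-1}=1+\varepsilon .$$

At all times $B$ is invertible and $A=A_0B$. So no row ever vanishes, and the returned point satisfies $A_0(Bx)>0$. Inverses occur only in the analysis.

Following [7], the *radius* of $A_0$ is

$$\rho=\max_{\|c\|=1}\ \min_{a\text{ a row of }A_0}\ \bar a\cdot c ,$$

and a maximizer $c$ is a *center*. Strict feasibility means that $0<\rho\le1$. Call $y$ *feasible* if $A_0y\ge0$.

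We will see that an iteration at most doubles the length of $B^{-1}y$ for each feasible $y$, while it multiplies $\det B^{-1}$ by at least $4^n$. Since the feasible vectors include a ball, this cannot continue for long.

**Lemma 3.1** *For every feasible $y$, a complete iteration multiplies $\|B^{-1}y\|$ by at most 2.*

**Proof:** Follow the vector $z=B^{-1}y$ as $B$ changes. We always have $Az=A_0y\ge0$, so $u\cdot z\ge0$ in every update. The update replaces $x$ and $z$ by

$$x'=S(x+u),\qquad z'=S^{-1}z=z+\varepsilon(u\cdot z)u .$$

Therefore

$$
\begin{aligned}
\|x'\|^2&\le\|x+u\|^2\le\|x\|^2+1 &&\text{since } u\cdot x\le0,\\
x'\cdot z'&=x\cdot z+u\cdot z &&\text{since } S \text{ is symmetric},\\
\|z'\|&\le\|z\|+\varepsilon\,u\cdot z &&\text{since } u\cdot z\ge0 .
\end{aligned}
$$

The iteration starts with $x=0$, so by the first line it ends with $\|x\|\le4n$. By the other two lines, $\|z\|-\varepsilon\,x\cdot z$ never increases during the iteration. Thus

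$$\|z_{\rm start}\|\ \ge\ \|z_{\rm end}\|-\varepsilon\,x_{\rm end}\cdot z_{\rm end}\ \ge\ (1-4n\varepsilon)\|z_{\rm end}\|\ =\ \tfrac12\|z_{\rm end}\|. \qquad\square$$

**Theorem 3.2** *If $\rho>0$, the algorithm completes at most $\log_2(2/\rho)$ iterations.*

**Proof:** Consider $B$ after $k$ complete iterations. Since $(1+\varepsilon)^{8n}\ge2$,

$$\det B^{-1}=(1+\varepsilon)^{16n^2k}\ge4^{nk}.$$

For each coordinate vector $e$, the two vectors $c\pm\rho e$ are feasible and have length at most 2. By Lemma 3.1,

$$2\rho\,\|B^{-1}e\|\le\|B^{-1}(c+\rho e)\|+\|B^{-1}(c-\rho e)\|\le4\cdot2^k .$$

So every column of $B^{-1}$ has length at most $2^{k+1}/\rho$. A determinant is at most the product of the lengths of its columns (Hadamard's inequality). Hence $4^{k}\le2^{k+1}/\rho$, that is, $2^k\le2/\rho$. $\square$

**Theorem 3.3** *If $\rho>0$, the algorithm returns a point $y$ with $A_0y>0$ after at most $16n^2\log_2(4/\rho)$ updates. Its running time is $O((m+n)n^3\log(2/\rho))$, and in particular $O(mn^4\log n\log(1/\rho))$.*

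**Proof:** By Theorem 3.2, at most $\log_2(2/\rho)+1$ iterations are begun. An update computes $Ax$, normalizes one row, and makes rank-one changes to $x$, $A$ and $B$. This takes $O(mn+n^2)$ operations. The last claim follows from $m+n\le2mn$. $\square$

## 4 The Randomized Algorithm

We now turn to the algorithm of [7]. It sets $\sigma=1/(32n)$ and $B=I$, and repeats three phases.

1. Starting from $x=0$, make up to $16n^2$ updates $x\leftarrow x+\bar a$, as long as some row has $a\cdot x\le0$. If $Ax\ge0$ at the end, return $Bx$.
2. Run *trials* until one is accepted. A trial draws a uniformly random unit vector $x$ and makes up to $(\ln n)/\sigma^2$ updates $x\leftarrow x-(\bar a\cdot x)\bar a$, as long as some row has $\bar a\cdot\bar x<-\sigma$. It is rejected if $x$ becomes 0 or such a row remains. If the accepted $x$ has $Ax\ge0$, return $Bx$.
3. Multiply $A$ and $B$ on the right by $I+\bar x\bar x^T$.

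For $n=1$ the first phase succeeds at once, so assume $n\ge2$. In this section $r$ and $c$ denote the radius and a center of the *current* matrix $A$. Put $\kappa=(1+\sigma)/(1-\sigma)$.

**Lemma 4.1** *Suppose $r>0$, and let $v$ be a unit vector with $\bar a\cdot v\ge-\sigma$ for every row $a$. Then the radius $r'$ of $A(I+vv^T)$ is positive, and*

$$\ln(r'/r)\ge\tfrac14\left((c\cdot v)^2-r^2\right)-\ln\kappa .$$

**Proof:** Let $T=I+vv^T$. As in [7], we test the new rows $Ta$ against $w=T^{-1}(c+rv)$. For a row $a$, put $s=\bar a\cdot v\ge-\sigma$. The triangle inequality gives $\|T\bar a\|\le1+|s|\le\kappa(1+s)$, so

$$T\bar a\cdot w=\bar a\cdot c+rs\ge r(1+s)\ge r\|T\bar a\|/\kappa .$$

Hence $w\ne0$ and $r'\ge r/(\kappa\|w\|)$. Since $T^{-1}$ halves the component along $v$, with $t=c\cdot v$ we have

$$\|w\|^2=1-t^2+\tfrac14(t+r)^2\le1-\tfrac12(t^2-r^2)\le e^{-(t^2-r^2)/2}. \qquad\square$$

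**Theorem 4.2** *If $\rho>0$, then with probability at least $1-e^{-n}$ the algorithm of [7] returns a nonzero feasible point in time $O(mn^4\log n\log(1/\rho))$.*

**Proof:** By Lemma 4.1, $r$ stays positive. Each update in phase 1 increases $c\cdot x$ by at least $r$ and $\|x\|^2$ by at most 1. In particular phase 1 ends with $x\neq0$, as does phase 2, so any output is nonzero and feasible. If phase 1 fails, then $16n^2r\le c\cdot x\le\|x\|\le4n$. Trials therefore occur only when $r\le1/(4n)$, and we may assume that $\ell=\ln(1/\rho)>1$.

For a trial starting at $x_0$, let $\tau=c\cdot x_0$. Put $Y=n\tau^2$ if $\tau\ge1/\sqrt n$, and $Y=0$ otherwise. By Lemma 4.3 below, a rejected trial has $Y=0$, and an accepted trial ends with $n(c\cdot\bar x)^2\ge Y$. Also,

$$nr^2+4n\ln\kappa\le\frac1{16n}+\frac{8n}{32n-1}<0.3 .$$

By Lemma 4.1, every trial that does not end the algorithm, together with its rescaling if it is accepted, adds at least $Y-0.3$ to $4n\ln r$. Since $r\le1$, more than $k$ trials can occur only if

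$$\sum_{i=1}^k(Y_i-0.3)\le4n\ell. \tag{1}$$

By rotational invariance, the law of $Y_i$ does not depend on the past. So the $Y_i$ are independent and identically distributed, where we extend the sequence by independent copies after the algorithm stops. Use $e^{-q}\le1-q+q^2/2$ for $q\ge0$ and Lemma 4.4 below. For $\lambda=1/45$ they give

$$\mathbb E\,e^{-\lambda(Y-0.3)}\le e^{-\lambda/30+3\lambda^2/4}=e^{-1/2700}.$$

By Markov's inequality, (1) has probability at most $e^{4n\ell/45-k/2700}$. For $k=\lceil3000n\ell\rceil$ this is at most $e^{-n}$.

Finally, a trial costs $O(mn^3\log n)$. With at most $k$ trials, phases 1 and 3 run at most $k+1$ times, at a cost of $O(mn^3)$ each. $\square$

Two facts about a trial remain to be proved. The first is the argument of Blum, Frieze, Kannan and Vempala [2].

**Lemma 4.3** *If $r>0$, a trial with $\tau\ge1/\sqrt n$ is accepted and ends with $c\cdot\bar x\ge\tau$.*

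**Proof:** An update adds a positive multiple of $\bar a$ to $x$, so it increases $c\cdot x$. It multiplies $\|x\|^2$ by $1-(\bar a\cdot\bar x)^2\le e^{-\sigma^2}$. After $j$ updates, therefore,

$$1/\sqrt n\le\tau\le c\cdot x\le\|x\|\le e^{-j\sigma^2/2}.$$

So $x$ never vanishes, and no sequence of more than $(\ln n)/\sigma^2$ updates exists. The trial is thus accepted, and $\|x\|\le1$ gives $c\cdot\bar x\ge\tau$. $\square$

**Lemma 4.4** *For $n\ge2$, we have $\mathbb EY\ge1/3$ and $\mathbb EY^2\le3/2$.*

**Proof:** The variable $\tau$ is distributed as one coordinate of a uniform unit vector. Its density on $(-1,1)$ is proportional to $(1-\tau^2)^{(n-3)/2}$, and $Z=n\tau^2$ has $\mathbb EZ=1$ and $\mathbb EZ^2=3n/(n+2)$. By symmetry,

$$\mathbb EY^2\le\tfrac32,\qquad \mathbb EY=\tfrac12\left(1-\mathbb E[Z\,\mathbf 1_{Z<1}]\right).$$

For $n\ge3$ the density of $|\tau|$ is nonincreasing. Hence $\mathbb E[Z\mid Z<1]$ is at most its value for a constant density, which is $1/3$. For $n=2$,

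$$\mathbb E[Z\,\mathbf 1_{Z<1}]=\frac2\pi\int_{\pi/4}^{\pi/2}2\cos^2\theta\,d\theta=\frac12-\frac1\pi<\frac13 . \qquad\square$$

## 5 The Standard Form

We finish with the usual homogenization, also used in [7]. Suppose that $\{x: Ax\le b,\ x\ge0\}$ contains a ball of radius $\delta>0$ about a point $p$. Write each constraint, including the sign constraints, as $a\cdot x\le\beta$, and discard those with $a=0$. With one more variable $x_0$, form the system

$$\beta x_0-a\cdot x>0\ \text{ for each constraint},\qquad x_0>0 .$$

If $(x,x_0)$ solves it, then $x/x_0$ is feasible for the standard form.

To bound its radius, let $R=1+\|p\|+\delta$, so that $\|(p,1)\|\le R$. A row $(-a,\beta)$ has inner product $s=\beta-a\cdot p\ge\delta\|a\|$ with $(p,1)$. Its length is at most

$$\|a\|+|\beta|\le\|a\|(1+\|p\|)+s\le sR/\delta .$$

The cosine of the angle between this row and $(p,1)$ is therefore at least $\delta/R^2$. For the row $x_0>0$, the cosine is at least $1/R\ge\delta/R^2$. Thus $\rho\ge\delta/R^2$. By Theorem 3.3, the algorithm of Section 2 finds a feasible point in $O((m+n)n^3\log(R^2/\delta))$ operations, without being told $p$ or $\delta$.
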